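# On the Limits of Cut-and-Branch for Two-Level Lot-Sizing Problems with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much cutting planes can reduce the branching needed to solve two-level lot-sizing with supplier selection (LSS) exactly. This problem is polynomially solvable for a fixed number $P$ of plants. We start from its multi-commodity formulation, add the inequalities of Arslan, Richard and Guan, and apply $k$ rounds of all split cuts on the setup variables. For fixed $P\ge2$, $T$ periods and $2\le k\le T/4-2$, we prove that the smallest subsequent branch-and-bound tree has $k^{\Theta(T/k)}$ leaves in the worst case. The lower bound holds with unit demands and arbitrary disjunctions on the setup variables, and it extends to the natural formulation. The upper bound uses ordinary 0/1 branching. In particular, the split rank with respect to LSS objectives is $\Theta(T)$. Analogous bounds hold for multi-branch split cuts and sparse cuts. Finally, for every fixed $P\ge1$ and unit demands, we construct facets in the natural variables whose integer descriptions need coefficients of size $T^{(1/2-o(1))T}$. This is best possible up to the constant in the exponent.

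## 1 Introduction and literature review

We consider $P$ uncapacitated plants that supply one customer over $T$ periods. Demands are known and positive, and they must be met on time. Stock may be held at the plants and at the customer. Production incurs a fixed charge, and all other costs are linear. This is the problem of *lot-sizing with supplier selection* (LSS) studied by Arslan et al. [2015]. It models vendor managed inventory and planning with substitute components; see also Balakrishnan and Geunes [2000].

Arslan et al. [2015] solve LSS by dynamic programming, in polynomial time for fixed $P$. They derive covering inequalities for a multi-commodity formulation, as well as production upper bound and $(l,S,V)$ inequalities for the natural formulation. The last two families complete the convex hull when $P=T=2$. The $(l,S,V)$ inequalities also perform well in cut-and-branch, where cuts are added at the root before branching begins. Although the multi-commodity relaxation has fractional vertices, it shows no gap on any of their uncapacitated instances. One might therefore hope that a few more families of cuts would remove the need for substantial branching.

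In this paper, we show that this hope fails for cuts of low rank or small support, and we quantify the failure. After $k$ rounds of split cuts, the worst-case tree has $k^{\Theta(T/k)}$ leaves for fixed $P\ge2$ and $2\le k\le T/4-2$. Hence even a polynomial-size tree can require $\Omega(T)$ rounds. We also determine the order of the number of bits in the largest facet coefficient of the natural convex hull. It is $\Theta(T\log T)$ for fixed $P$ and unit demands.

We next review related work. For single-level lot-sizing, the multi-commodity relaxation gives the optimal value (Krarup and Bilde [1977]) and the $(l,S)$ inequalities give the convex hull (Barany et al. [1984]). For two levels in series, Melo and Wolsey [2010] and Zhang et al. [2012] obtain tight extended formulations from dynamic programs. Zhang et al. [2012] also derive inequalities in the original variables and show that they follow from the multi-commodity formulation, whose projection is characterized by Rardin and Wolsey [1993]. Akartunalı et al. [2016] generate cuts for multi-item models from two-period subproblems.

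The closest lower bound we know is that of Dey and Shah [2022]. They prove that branch-and-bound with general split disjunctions needs exponentially many nodes on the natural formulation of single-level lot-sizing. Their bound disappears once the $(l,S)$ inequalities are added. Ours applies after reformulation and cutting, and it comes with a matching upper bound. Like theirs, our proof averages optimal solutions that lie in the same leaf. General comparisons of cutting and branching are given by Basu et al. [2023].

Split closures were introduced by Cook et al. [1990], and we use the lattice version studied by Dash et al. [2020]. Linear rank bounds for specially constructed polytopes are due to Cornuéjols and Li [2002] and, for multi-branch cuts, to Dash and Dubey [2024]. Our induction over half-integral points follows the approach of these two papers. The new ingredient is a lot-sizing instance that supports such an induction in the space of all flow variables. Facet coefficients of size $d^{\Theta(d)}$ are known for specially constructed $d$-dimensional 0/1 polytopes; see Alon and Vũ [1997] and Ziegler [2000].

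In Section 2, we give the formulations and state the main theorem. We prove its lower bound in Section 3 and its upper bound in Section 4. In Section 5, we construct the facets with large coefficients. We conclude in Section 6. Two proofs are deferred to the appendix.

## 2 Mathematical formulation

### 2.1 Natural and multi-commodity formulations

We write $[a,b]=\{a,\dots,b\}$ for intervals of indices and $d_{a,b}=\sum_{t=a}^b d_t$. Let $x_{p,t}$, $v_{p,t}$ and $y_{p,t}$ be the production, shipment and setup variables of plant $p$ in period $t$. After inventories are eliminated and a constant is dropped, the *natural formulation* is

$$
\begin{aligned}
\min\ &\sum_{p,t}(f_{p,t}y_{p,t}+\gamma_{p,t}x_{p,t}+\delta_{p,t}v_{p,t})\\
\text{s.t. }&\sum_{i\le t}x_{p,i}\ge\sum_{i\le t}v_{p,i}&&\forall p,t,\text{ with equality for }t=T,\\
&\sum_p\sum_{i\le t}v_{p,i}\ge d_{1,t}&&\forall t,\text{ with equality for }t=T,\\
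&0\le x_{p,t}\le d_{t,T}\,y_{p,t},\quad v_{p,t}\ge0,\quad y_{p,t}\in\{0,1\}&&\forall p,t.
\end{aligned}
$$

We denote its convex hull by $Q_{P,T}$ and its optimal value by $z^*$.

For $j\le\tau\le t$, let $\phi_{p,j,\tau,t}$ be the fraction of $d_t$ that plant $p$ produces in period $j$ and ships in period $\tau$. The *multi-commodity relaxation* $R$ is given by

$$
\sum_{p,j,\tau}\phi_{p,j,\tau,t}=1\quad\forall t,\qquad
\sum_{\tau}\phi_{p,j,\tau,t}\le y_{p,j}\le1\quad\forall p,\ j\le t,\qquad\phi\ge0. \tag{1}
$$

Let $X$ be the set of points of $R$ with $y$ integral. The substitution

$$
x_{p,j}=\sum_{\tau,t}d_t\phi_{p,j,\tau,t},\qquad v_{p,\tau}=\sum_{j,t}d_t\phi_{p,j,\tau,t} \tag{2}
$$

maps $X$ onto the feasible set of the natural formulation. It also defines the objective on $R$.

### 2.2 Cuts and branching

For an integer $s\ge0$, let $R_s$ be obtained from $R$ by adding

* **(a)** the production upper bound, $(l,S,V)$ and covering inequalities shown to be valid by Arslan et al. [2015];
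* **(b)** every inequality valid for $X$ that involves at most $s$ setup variables, and any flow variables;
* **(c)** every inequality valid for $X$ that involves the flow variables of at most $s$ demand periods, and any setup variables.

In Section 7.1 we recall the families in (a) and prove the only property of them that we need.

**Lemma 2.1.** *Every point of $R$ with $y_{p,1}=1$ for all $p$ satisfies the inequalities in (a).*

For a compact convex set $C$ and an integer $q\ge1$, define

$$
\mathcal L_q(C)=\bigcap_{\Pi\in\mathbb Z^{q\times PT}}\operatorname{conv}\{(\phi,y)\in C\mid \Pi y\in\mathbb Z^q\}.
$$

The set $\mathcal L_1(C)$ is the split closure of $C$. It satisfies all Gomory mixed integer, mixed integer rounding and lift-and-project cuts for $C$. The set $\mathcal L_q(C)$ satisfies all cuts obtained by imposing $q$ split disjunctions simultaneously. We let $R_{s,q,k}$ be the result of applying $\mathcal L_q$ to $R_s$ a total of $k$ times. This set is convex and contains $X$.

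A *certificate* for a relaxation $C$ is a finite family of convex sets $B\subseteq\mathbb R^{PT}$ with two properties:

1. The setup vector of every feasible solution belongs to some member.
2. Every point of $C$ whose setup vector belongs to a member has cost at least $z^*$.

**Observation 2.1.** Consider a completed branch-and-bound tree for $C$ that branches on arbitrary disjunctions in the setup variables, and prunes by infeasibility, integrality or the relaxation bound. Its leaves form a certificate.

**Theorem 2.1.** *Let $s,k\ge0$ and $q\ge1$ be integers, and set $K=s+kq+2$.*

*(i) For $P\ge2$ and $T\ge4$, there is an instance with unit demands and nonnegative integer costs for which every certificate for $R_{s,q,k}$ has at least*
$$K^{(\lfloor T/2\rfloor-K)/(2K)}$$
*members. The instance does not depend on $s$, $q$ or $k$.*

*(ii) Every instance has a certificate for $R_{s,q,k}$ with at most $K^{16P^2T/K}$ members, formed by the leaves of a tree that branches on single setup variables.*

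For fixed $P\ge2$ and $K\le T/4$, the worst-case size of a smallest tree is therefore $K^{\Theta(T/K)}$. The case $s=0$, $q=1$ is the one stated in the abstract.

## 3 A lower bound on cut-and-branch

### 3.1 The instance

Let $n=\lfloor T/2\rfloor-1$. For $i\in[1,n]$, *stage* $i$ consists of periods $2i$ and $2i+1$. Choose $D>0$ and $0=H_0<H_1<\dots<H_{n+1}$ such that

$$(1+D)(H_i-H_{i-1})\ge H_i\qquad\forall i\in[1,n]. \tag{3}$$

We set $d_{2i+1}=D$ for $i\in[1,n]$, and all other demands to 1. The choice $D=1$, $H_i=2^i-1$ gives unit demands. The choice $D=n$, $H_i=i$ gives an instance whose data are all integers between 0 and $T$. The proof applies to both.

In this section we use the original costs, including holding costs. Let $M=H_{n+1}$.

* Unit production costs are 0 at plant 1 in odd periods and at plant 2 in periods $2,4,\dots,2n$. All others equal $M$.
* Holding a unit at plant 1 at the end of period $2i-1$ costs $H_i-H_{i-1}$, for $i\in[1,n+1]$. Holding at plants 1 and 2 is free at the end of even periods. All other holding costs, including those of the customer, equal $M$.
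* For $i\in[1,n]$, the setups $(1,2i+1)$ and $(2,2i)$ each cost $H_i$. All other setups and all shipments are free.

For $S\subseteq[1,n]$ and $i\in[1,n+1]$, let $i^-$ be the largest element of $S\cup\{0\}$ smaller than $i$. We define a solution $w(S)\in X$ as follows.

* All free setups are open. In stage $i$, we open $(1,2i+1)$ if $i\in S$ and $(2,2i)$ otherwise.
* In a stage $i\notin S$, setup $(2,2i)$ supplies both demands.
* For $i\in S\cup\{n+1\}$, setup $(1,2i^-+1)$ supplies period $2i$.
* Each remaining period is odd, and is supplied by production at plant 1 in that period.
* Every demand is shipped in the period in which it is due.

**Lemma 3.1.** *Every solution $w(S)$ is optimal, and $z^*=\sum_{i=1}^{n+1}H_i$.*

*Proof.* The setups of $w(S)$ cost $\sum_{i=1}^nH_i$. Its variable costs telescope:
$$\sum_{i\in S\cup\{n+1\}}(H_i-H_{i^-})=H_{n+1}.$$

Now take any feasible solution, and let $S=\{i\in[1,n]\mid y_{1,2i+1}=1\}$. A unit can reach a period of stage $i$ at cost below $M$ in only two ways. It comes either from $(2,2i)$ at cost 0, or from some $(1,2r+1)$ at cost $H_i-H_r$. We charge to each stage its setups and the cost of supplying its two demands.

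Suppose that $i\in S$. If $(2,2i)$ is open, the setups cost $2H_i$. Otherwise, period $2i$ costs at least $H_i-H_{i^-}$. In both cases the stage costs at least $H_i+(H_i-H_{i^-})$.

Suppose that $i\notin S$. If $(2,2i)$ is open, it costs $H_i$. Otherwise, the two demands cost at least $(1+D)(H_i-H_{i-1})$, which is at least $H_i$ by (3).

Finally, period $2n+2$ costs at least $H_{n+1}-H_{(n+1)^-}$. Summing these bounds gives the result. □

### 3.2 Fractional points that survive many rounds

Fix $A\subseteq[1,n]$ and two consecutive elements $a<m$ of $A\cup\{0,n+1\}$. For $J\subseteq[a+1,m-1]$, write $w_J=w(A\cup J)$. For $r<m$, let $e_r$ be the unit vector of the variable $\phi_{1,2r+1,2m,2m}$. In $w_J$, period $2m$ is supplied along $e_{\max J}$ if $J\neq\varnothing$, and along $e_a$ if $J=\varnothing$.

For $I\subseteq[a+1,m-1]$ with $|I|\ge2$, define

$$\zeta(I)=2^{-|I|}\Big(\sum_{J\subseteq I}w_J+e_{\min I}-e_a\Big). \tag{4}$$

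This point is an average of optimal solutions, except that $w_\varnothing$ draws on a setup it has not opened. Its cost is

$$z^*-2^{-|I|}(H_{\min I}-H_a)<z^*. \tag{5}$$

**Example 3.1.** Let $T=6$, $D=1$ and $(H_1,H_2,H_3)=(1,3,7)$, so that $z^*=11$. Take $A=\varnothing$ and $I=\{1,2\}$. In $\zeta(I)$, the four costly setups have value $1/2$ and cost 4 in total. Supplying periods 2, 4 and 6 costs $1/2$, $5/4$ and $5$, respectively. The total is $10.75$.

**Lemma 3.2.** *If $|I|\ge s+kq+2$, then $\zeta(I)\in R_{s,q,k}$.*

*Proof.* Let $i=\min I$. For $j\in I\setminus\{i\}$, the point
$$w'_j=w_{\{i,j\}}+e_i-e_j$$
belongs to $X$, since it only moves period $2m$ from one open setup to another. We proceed by induction on $k$.

First, let $k=0$. The point $\zeta(I)$ differs from a convex combination of points of $X$ only in coordinates $e_a$ and $e_i$, and their sum is unchanged. Its $e_a$ coordinate is 0. Its $e_i$ coordinate is $2^{1-|I|}\le1/2=y_{1,2i+1}$. Hence $\zeta(I)\in R$, and it satisfies (a) by Lemma 2.1.

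Consider an inequality of type (b). As $|I|-1>s$, it omits $y_{1,2j+1}$ for some $j\in I\setminus\{i\}$. We write
$$(w_\varnothing+e_i-e_a)+w_{\{i,j\}}=(w_\varnothing+e_j-e_a)+w'_j. \tag{6}$$
The first point on the right belongs to $X$ once the omitted variable is raised to 1. Thus both points on the right satisfy the inequality, as do the other points $w_J$ in (4). So does their average $\zeta(I)$.

Consider an inequality of type (c). It omits the flow variables of demand period $2j$ for some $j\in I\setminus\{i\}$. The left-hand side of (6) and $w_{\{i\}}+w_{\{j\}}$ have the same setups, and both supply period $2m$ along $e_i+e_j$. They also agree on every other demand period except $2j$. Replacing the first sum by the second in (4) shows that $\zeta(I)$ satisfies the inequality.

Second, let $k\ge1$ and fix $\Pi\in\mathbb Z^{q\times PT}$. The setup vector of $w_J$ has the form $y^0+\sum_{j\in J}g_j$, where $y^0$ and the $g_j$ are integral. Consider the vectors $\Pi g_j$, $j\in I$, modulo 2. Their span has a basis consisting of at most $q$ of them. Their total is therefore the sum of at most $q$ of them. Deleting those indices leaves a set $I'\subseteq I$ with
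$$|I'|\ge|I|-q,\qquad\sum_{j\in I'}\Pi g_j\equiv0\pmod 2.$$
The setup vector of $\zeta(I')$ is $y^0+\frac12\sum_{j\in I'}g_j$, so its image under $\Pi$ is integral. By induction, $\zeta(I')\in R_{s,q,k-1}$.

Let $j=\min I'$. From (4),
$$2^{|I|}\zeta(I)=2^{|I'|}\zeta(I')+\sum_{J\subseteq I,\ J\not\subseteq I'}w_J+(e_i-e_j).$$
If $j=i$, the last term vanishes. Otherwise $i\notin I'$, so $w_{\{i,j\}}$ appears in the sum, and we combine it with the last term to obtain $w'_j$. In both cases $\zeta(I)$ is a convex combination of $\zeta(I')$ and points of $X$. All these points lie in $R_{s,q,k-1}$ and have $\Pi y$ integral. Since $\Pi$ was arbitrary, $\zeta(I)\in R_{s,q,k}$. □

### 3.3 Counting leaves

*Proof of Theorem 2.1(i).* Let $B$ be a member of a certificate. Let $\mathcal S$ be the family of sets $S$ for which the setup vector of $w(S)$ lies in $B$, and assume that $\mathcal S\ne\varnothing$. We partition the stages into three sets. The set $A$ contains those that belong to every member of $\mathcal S$, the set $Z$ contains those that belong to no member, and $F$ contains the rest.

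We claim that at most $K-1$ elements of $F$ lie between any two consecutive elements $a<m$ of $A\cup\{0,n+1\}$. Assume not, and let $I$ consist of $K$ such elements. Let $\theta\in\mathbb R^n$ be the average of the indicator vectors of the members of $\mathcal S$, and let $\theta^I=\mathbf 1_A+\frac12\mathbf 1_I$.

These two vectors agree on $A\cup Z$, and $0<\theta_i<1$ for $i\in F$. For small $\varepsilon>0$, we can therefore write
$$\theta=\varepsilon\theta^I+(1-\varepsilon)\theta'$$
with $\theta'$ in the unit cube. Express $\theta'$ as a convex combination of indicator vectors, and let $\bar w$ be the corresponding combination of the points $w(S)$.

By Lemma 3.2, the point $\varepsilon\zeta(I)+(1-\varepsilon)\bar w$ belongs to $R_{s,q,k}$. Its setup vector is the average of those of the $w(S)$ with $S\in\mathcal S$, so it lies in $B$. Its cost is below $z^*$ by Lemma 3.1 and (5). This contradiction proves the claim.

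The claim gives $|F|\le(|A|+1)(K-1)$, and hence
$$K|A|+|Z|\ge n-K+1.$$

Now draw $S$ at random, including each stage independently with probability $\rho=(\ln K)/(2K)$. Since $\rho\le1/4$ and $\ln K\le2K^{1/3}$,
$$(1-\rho)^K\ge e^{-K\rho/(1-\rho)}\ge K^{-2/3}\ge\rho .$$
It follows that
$$\Pr(S\in\mathcal S)\le\rho^{|A|}(1-\rho)^{|Z|}\le(1-\rho)^{K|A|+|Z|}\le e^{-\rho(n-K+1)}.$$
Every $w(S)$ is covered by some member of the certificate. The number of members is therefore at least $e^{\rho(n-K+1)}=K^{(\lfloor T/2\rfloor-K)/(2K)}$. □

**Corollary 3.1.** *Theorem 2.1(i) also holds when the $k$ rounds are applied to the relaxation of the natural formulation, strengthened with all production upper bound inequalities, all valid $(l,S,V)$ inequalities, and all valid inequalities involving at most $s$ setup variables.*

*Proof.* The linear map $\psi$ given by (2) sends $R_s$ into this strengthened relaxation. It preserves $y$ and the objective, and so $\psi(\mathcal L_q(C))\subseteq\mathcal L_q(\psi(C))$ for every $C$. A certificate for the natural formulation after $k$ rounds is therefore a certificate for $R_{s,q,k}$. □

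## 4 A matching upper bound

We divide the horizon into windows. Branching fixes the effect of each window on later demands, and the cuts handle the decisions within a window.

*Proof of Theorem 2.1(ii).* Let $b=\lfloor\max\{s,kq\}/P\rfloor$. If $b=0$, then $K\le2P$, and complete enumeration uses $2^{PT}\le K^{2P^2T/K}$ leaves. We may thus assume that $b\ge1$, in which case $K/(8P)\le b\le K-1$.

Partition the horizon into $\lceil T/b\rceil$ windows of at most $b$ consecutive periods. The cheapest unit cost of supplying period $t$ from setup $(p,j)$ is
$$\kappa_p(j,t)=\gamma_{p,j}+\min_{j\le\tau\le t}\delta_{p,\tau}.$$
If the window containing $j$ ends in period $e<t$, then
$$\kappa_p(j,t)=\min\Big\{\kappa_p(j,e),\ \gamma_{p,j}+\min_{e<\tau\le t}\delta_{p,\tau}\Big\}. \tag{7}$$

For each plant and each window but the last, we scan the plant's setups in that window twice. The first scan is in nondecreasing order of $\kappa_p(j,e)$, and the second in nondecreasing order of $\gamma_{p,j}$. A scan branches on each variable that is not yet fixed, and stops at the first variable with value 1. Each scan has at most $b+1$ outcomes. The number of leaves is thus at most
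$$(b+1)^{2PT/b}\le K^{16P^2T/K}.$$

Fix a leaf. If a scanned plant and window contain a setup not fixed to 0, then both scans stopped no later than that setup. By (7), for every demand in a later window, some setup of this window that is fixed to 1 is at least as cheap.

For a window $W$, let $\eta$ be a 0/1 assignment of its setups that is consistent with the leaf. Let $g_W(\eta)$ be the fixed cost of $\eta$ plus the least cost of supplying the demands of $W$. Here we allow the setups open in $\eta$ and those fixed to 1 in earlier windows, and the value is $+\infty$ if these do not suffice. Let $g_W^*=\min_\eta g_W(\eta)$. When all these minima are finite, the minimizers combine into a feasible solution. Hence $\sum_Wg_W^*\ge z^*$.

Now let $(\phi,y)\in R_{s,q,k}$ satisfy the fixings of the leaf. For each $W$, we claim that $(\phi,y_W)$ is a convex combination of projections of points of $R$ with $y_W$ integral. If $Pb\le s$, this follows from the inequalities (b), which include a description of the projection of $\operatorname{conv}X$ onto $(\phi,y_W)$.

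Otherwise $Pb\le kq$. We split the setups of $W$ into at most $k$ groups of size at most $q$, and let the rows of $\Pi$ select one group in each round. Fixing 0/1 variables defines a face, so convexifying the groups in succession is the same as convexifying them together. This is the sequential convexification property; see Balas et al. [1993]. The claim follows.

Every point in such a combination respects the fixings within $W$. Because $\phi\ge0$, it also sends no flow from any setup fixed to 0. By the property of the scans, its setups and demands in $W$ cost at least $g_W^*$. The same then holds for $(\phi,y)$. Summing over the windows shows that $(\phi,y)$ costs at least $z^*$. □

**Corollary 4.1.** *Fix $P\ge2$ and let $T\ge4$.*

*(i) The number of rounds of split cuts after which $R_0$ gives the optimal value of every instance of LSS lies between $\lfloor T/2\rfloor-2$ and $PT$.*

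*(ii) If every instance has a certificate for $R_{s,q,k}$ of size at most $T^c$, for a constant $c>0$, then $s+kq=\Omega(T)$.*

*Proof.* If $k+2\le n$, Lemma 3.2 and (5) with $A=\varnothing$ and $I=[1,n]$ show that a gap remains after $k$ rounds. Sequential convexification gives $\operatorname{conv}X$ after $PT$ rounds. This proves (i).

For (ii), we may assume that $K\le T/4$ and that $T$ is large. Theorem 2.1(i) gives $T\ln K\le16cK\ln T$. As $K\ge2$, this first implies $K\ge\sqrt T$, and then $K\ge T/(32c)$. □

## 5 Facets of the natural formulation

We next examine the coefficients that a complete description of $Q_{P,T}$ requires. Throughout this section, all demands equal 1. The production upper bound and $(l,S,V)$ inequalities then number $2^{O(PT)}$ and have integer coefficients of absolute value at most $T$.

We first take $P=1$ and drop the plant index. Let $m,a\ge2$ be integers. Set $c=m+3$ and $T=c+a+m$, and define
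$$\lambda_\ell=a^\ell(a-1)^{m-\ell}\quad(0\le\ell\le m),\qquad\Lambda=(m+1)\lambda_m,\qquad\Delta=\Lambda-\lambda_0 .$$
Further, let
$$
u_t=\begin{cases}\Delta&t<c,\\-\lambda_0&c\le t\le c+a,\\-\lambda_\ell&t=c+a+\ell,\ \ell\in[1,m],\end{cases}
\qquad
\delta_t=\begin{cases}\Delta&3\le t\le c,\\0&\text{otherwise.}\end{cases}
$$
For each $j>c$, choose any $\omega(j)\in[j,T]$. The remaining coefficients are as follows.

| $j$ | $\gamma_j$ | $f_j$ |
|---|---|---|
| $1$ | $\Delta$ | $0$ |
| $2$ | $-\lambda_0$ | $(m+1)\Lambda$ |
| $c-\ell$, for $\ell\in[1,m]$ | $-\lambda_\ell$ | $\ell\lambda_\ell$ |
| $c$ | $-\Lambda$ | $\sum_{t>c}(u_t+\Lambda)$ |
| $j>c$ | $u_{\omega(j)}$ | $\sum_{t=j}^{\omega(j)}(u_t-u_{\omega(j)})$ |

The following result is proven in Section 7.2.

**Theorem 5.1.** *For unit demands, the inequality*
$$\sum_{t=1}^T(\gamma_tx_t+\delta_tv_t+f_ty_t)\ge\sum_{t=1}^Tu_t \tag{8}$$
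*is facet-defining for $Q_{1,T}$.*

**Example 5.1.** For $m=2$, $a=3$ and $\omega(j)=j$, we obtain the following facet of $Q_{1,10}$:
$$
\begin{aligned}
&23x_1-4x_2-9x_3-6x_4-27x_5-4(x_6+x_7+x_8)-6x_9-9x_{10}\\
&\qquad+23(v_3+v_4+v_5)+81y_2+18y_3+6y_4+108y_5\ge61 .
\end{aligned}
$$

**Corollary 5.1.** *Fix $P\ge1$ and assume unit demands. Then $Q_{P,T}$ has at least $T^{(1/2-o(1))T}$ facets for which every defining inequality with integer coefficients has a coefficient of absolute value at least $T^{(1/2-o(1))T}$. Conversely, every facet has an integer defining inequality with coefficients of absolute value $T^{O(T)}$.*

*Proof.* The affine hull of $Q_{1,T}$ is given by
$$\sum_tx_t=T,\qquad\sum_tv_t=T,\qquad y_1=1; \tag{9}$$
see Theorem 4.1 of Arslan et al. [2015]. Any inequality defining the facet (8) is therefore $\mu$ times (8), for some $\mu>0$, plus a combination of (9).

Suppose that its coefficients are integers. Then so are
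$$\mu(\gamma_2-\gamma_{c-1})=\mu(a-1)^{m-1}\quad\text{and}\quad\mu(\gamma_4-\gamma_3)=\mu a^{m-1}.$$
Since $a$ and $a-1$ are coprime, $\mu$ is an integer. The coefficients of $v_3$ and $v_2$ differ by $\mu\Delta\ge2a^m$, so one of them has absolute value at least $a^m$.

There are $m!$ choices of $\omega$ on the last $m$ periods. They give different vectors $\gamma$ with the same $\gamma_1$ and the same nonconstant $\delta$, and hence different facets. For large $T$, choose $m=\lfloor(T-T/\ln T-3)/2\rfloor$ and $a=T-2m-3\ge T/\ln T$. Then both $a^m$ and $m!$ are $T^{(1/2-o(1))T}$.

For $P\ge2$, setting all variables of the other plants to zero gives $Q_{1,T}$ as a face of $Q_{P,T}$. Each facet of this face is its intersection with a facet of $Q_{P,T}$, and any inequality defining the latter restricts to one defining the former. Both lower bounds carry over.

Finally, the vertices of $Q_{P,T}$ have $3PT$ integer entries between 0 and $T$. Cramer's rule gives each facet an integer description with coefficients at most $(3PT+1)!\,T^{3PT}=T^{O(T)}$ in absolute value. □

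## 6 Conclusion

In this paper, we determine the worst-case trade-off between cutting and branching for the multi-commodity formulation of LSS, for fixed $P\ge2$ and up to a constant in the exponent. Sparse cuts, rounds of split cuts and multi-branch cuts enter this trade-off only through $K=s+kq+2$. General disjunctions improve on single-variable branching by at most a constant factor in the worst-case exponent. We also show that, with unit demands, facets in the natural variables can need coefficients of $\Theta(T\log T)$ bits even for one plant.

The tree bounds concern exact proofs of optimality, with cuts added at the root and integrality imposed on the setup variables only. The gap in (5) is exponentially small in $|I|$, so these bounds are consistent with the good performance reported by Arslan et al. [2015] at a positive tolerance. We do not determine the trade-off for $P=1$, nor the sharp dependence of its exponent on $P$.

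## 7 Appendix

### 7.1 Proof of Lemma 2.1

Fix $(\phi,y)\in R$ with $y_{p,1}=1$ for all $p$, and define $x$ and $v$ by (2). For the first two families we use the usual path-covering argument; see Rardin and Wolsey [1993].

*Production upper bound inequalities.* For $a\le b\le e<T$, these read
$$\sum_{j=a}^bx_{p,j}\le\sum_{\tau=a}^ev_{p,\tau}+d_{e+1,T}\sum_{j=a}^by_{p,j}.$$
Flow produced in $[a,b]$ for a period $t\le e$ is shipped in $[a,e]$, so it is counted by the first term on the right. By (1), the flow for periods $t>e$ is at most the second term.

*$(l,S,V)$ inequalities.* For each plant, $[1,l]$ is partitioned into $S^p,\bar S^p,V^p,\bar V^p$. For $j\in\bar V^p$, let $\sigma_p(j)$ be the largest $e$ with $[j,e]\subseteq V^p\cup\bar V^p$. The inequality is
$$\sum_p\Big[\sum_{j\in S^p}x_{p,j}+\sum_{j\in\bar S^p}d_{j,l}\,y_{p,j}+\sum_{j\in V^p\cup\bar V^p}v_{p,j}+\sum_{j\in\bar V^p}d_{\sigma_p(j)+1,l}\,y_{p,j}\Big]\ge d_{1,l}.$$
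Theorem 4.4 of Arslan et al. [2015] shows that, if it is valid, there is $l'\in[0,l]$ with two properties:

* If $j\in V^p$ and $j\le l'$, then $[j,l']\subseteq V^p\cup\bar V^p$.
* If $l'<l$, then for every $p$ either $1\in\bar S^p$, or $1\in\bar V^p$ and $\sigma_p(1)\le l'$.

Substitute (2) and collect the terms that multiply each $d_t$. All these terms are nonnegative. It suffices to show that they total at least 1 for each $t\le l$. For $t>l'$, they include $y_{p,1}=1$.

For $t\le l'$, consider a variable $\phi_{p,j,\tau,t}$. It appears among the terms if $j\in S^p\cup V^p$, or if $j\in\bar V^p$ and $\tau\le\sigma_p(j)$. In the remaining cases, $y_{p,j}$ appears, and $y_{p,j}\ge\sum_\tau\phi_{p,j,\tau,t}$. The total is therefore at least $\sum_{p,j,\tau}\phi_{p,j,\tau,t}=1$.

*Covering inequalities.* Let $I\subseteq[2,T]$. For $t\in I$, let $V_t$ be a set of setups $(p,j)$ with $j\le t$, at least one of which has $j\ge2$. Let $I_p=\{t\in I\mid(p,1)\in V_t\}$. The inequality is
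$$\sum_{t\in I}\sum_{(p,j)\in V_t}\sum_\tau\phi_{p,j,\tau,t}\le\sum_{(p,j)\in\bigcup_tV_t,\ j\ge2}y_{p,j}+\sum_p|I_p|\,y_{p,1}.$$
Theorem 3.2 of Arslan et al. [2015] requires, for each $p$, that $|I\setminus I_p|$ setups with $j\ge2$ be needed to meet all the sets $V_t$ with $t\in I\setminus I_p$. Hence no two of these sets share a setup with $j\ge2$. By (1), the periods outside $\bigcup_pI_p$ contribute at most the first sum on the right. Every other period contributes at most 1, and there are at most $\sum_p|I_p|$ of them. □

### 7.2 Proof of Theorem 5.1

A *batch* $(j,[\alpha,\beta])$, with $j\le\alpha\le\beta$, produces the demands of periods $\alpha,\dots,\beta$ in period $j$. It ships the demand of each period $t$ in some period $\tau(t)\in[j,t]$. A *plan* is a set of batches with distinct production periods whose intervals partition $[1,T]$.

Every plan gives a feasible solution. Conversely, every vertex of $Q_{1,T}$ arises from a plan, possibly with additional idle setups. Indeed, for fixed $y$ the problem is an uncapacitated single-source flow problem. In an extreme flow, each node has at most one entering arc with positive flow; see Zangwill [1969]. Each shipment thus covers consecutive demands, and each production run covers consecutive shipments.

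**Validity.** The *gain* of a batch is $\sum_{t=\alpha}^\beta(u_t-\gamma_j-\delta_{\tau(t)})$. Since $f\ge0$, it suffices to show that no batch has gain above $f_j$. We call a batch *tight* if its gain equals $f_j$. From now on, each $\tau(t)$ minimizes $\delta$ over $[j,t]$. There are five cases.

1. For $j=1$, the terms of the gain are zero for $t<c$ and negative afterwards. The intervals $[1,t]$ with $t<c$ are tight.

2. For $j=2$, the terms equal $\Lambda$ on the $m+1$ periods of $[2,c-1]$. They are zero on $[c,c+a]$ and negative afterwards. The intervals $[2,t]$ with $c-1\le t\le c+a$ are tight.

3. For $j=c-\ell$, the terms equal $\lambda_\ell$ on the $\ell$ periods before $c$, and $\lambda_\ell-\Lambda$ in period $c$. After $c$, they are positive up to $c+a+\ell-1$, zero at $c+a+\ell$, and negative afterwards. The relation $(a-1)\lambda_{i+1}=a\lambda_i$ gives, by induction,
$$(a-1)\lambda_\ell=a\lambda_0+\sum_{i=1}^{\ell-1}\lambda_i .$$
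The positive terms after $c$ therefore total
$$a(\lambda_\ell-\lambda_0)+\sum_{i=1}^{\ell-1}(\lambda_\ell-\lambda_i)=\ell\lambda_\ell .$$
An interval containing $c$ has gain at most $(2\ell+1)\lambda_\ell-\Lambda\le\ell\lambda_\ell$. The intervals $[j,c-1]$, $[c+1,c+a+\ell-1]$ and $[c+1,c+a+\ell]$ are tight. For $\ell=m$, that is $j=3$, the interval $[3,T]$ is also tight.

4. For $j=c$, the first term is zero and the others are positive. The intervals $[c,T]$ and $[c+1,T]$ are tight.

5. For $j>c$, the terms are nonincreasing and vanish at $\omega(j)$. The interval $[j,\omega(j)]$ is tight, and so is $[j,\omega(j)-1]$ if $\omega(j)>j$.

This proves that (8) is valid. Moreover, every plan made of tight batches satisfies it at equality.

**Dimension of the face.** Let $(\gamma',\delta',f')$ define a linear function that is constant on the face. We show that it is a combination of the left-hand sides of (8) and (9). Using (9), we may assume that $f'_1=0$, $\delta'_1=0$ and $\gamma'_1=\delta'_3$. The coefficients of (8) satisfy these conditions and have $\gamma_2\ne0$, so we may also assume that $\gamma'_2=0$. It remains to show that $(\gamma',\delta',f')=0$.

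For $t\in[0,T]$, we define a sequence $\pi_t$ of tight batches that covers $[1,t]$.

* The sequence $\pi_0$ is empty.
* For $1\le t<c$, it is $(1,[1,t])$.
* For $c\le t\le c+a$, it is $(1,[1,1])$ followed by $(2,[2,t])$.
* For $t=c+a+\ell$, it is $\pi_c$ followed by $(c-\ell,[c+1,t])$.

Let $u'_t$ be the cost of $\pi_t$ minus the cost of $\pi_{t-1}$, both measured with the primed coefficients.

By cases 1–5, each production period has a tight batch whose interval starts in that period. Hence any $[\beta+1,T]$ can be covered by tight batches with distinct production periods after $\beta$. Let $(j,[\alpha,\beta])$ be a tight batch whose production period is not used in $\pi_{\alpha-1}$. Append the same completion to $\pi_\beta$, and to $\pi_{\alpha-1}$ followed by this batch. Both plans lie on the face, so
$$f'_j+\sum_{t=\alpha}^\beta(\gamma'_j+\delta'_{\tau(t)})=\sum_{t=\alpha}^\beta u'_t. \tag{10}$$
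Equation (10) applies to all the tight batches listed in cases 1–5. We use it in five steps.

First, we vary the shipping periods. Batch $(1,[1,2])$ may ship its last unit in period 1 or 2. Batch $(2,[2,c+1])$ may ship its last unit in period 2 or $c+1$. Batch $(3,[3,T])$ may ship the demand of period $c$ anywhere in $[3,c]$, and that of period $T$ anywhere in $[c+1,T]$. Thus $\delta'$ equals a constant $\Delta'$ on $[3,c]$ and is zero elsewhere.

Second, the batches of cases 1 and 2 give $u'_t=\gamma'_1=\Delta'$ for $t<c$, and $u'_t=\gamma'_2=0$ for $c\le t\le c+a$.

Third, we show by induction on $\ell$ that $\gamma'_{c-\ell}=f'_{c-\ell}=u'_{c+a+\ell}=0$. With $j=c-\ell$, the first two batches of case 3 give
$$f'_j+\ell\gamma'_j=0,\qquad f'_j+(a+\ell-1)\gamma'_j=0 .$$
Since $a\ge2$, both coefficients vanish. The third batch then gives $u'_{c+a+\ell}=0$.

Fourth, batch $(3,[3,T])$ gives $(m+1)\Delta'=m\Delta'$. Hence $\delta'=0$ and $u'=0$.

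Fifth, we treat the remaining production periods. Periods $2$ and $c$, and each $j>c$ with $\omega(j)>j$, have tight batches of two different lengths. For these, (10) gives $\gamma'_j=f'_j=0$. If $j>c$ and $\omega(j)=j$, then $f_j=0$. Adding an idle setup in period $j$ to $\pi_T$ stays on the face, so $f'_j=0$. Batch $(j,[j,j])$ then gives $\gamma'_j=0$.

Since $\delta$ is not constant, the left-hand side of (8) is independent of those of (9). The face therefore has dimension $3T-4=\dim Q_{1,T}-1$. □
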